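# Identifying Copeland Winners under Transitive Indifferences: The Held–Karp Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many duels are needed to identify a Copeland winner in dueling bandits with indifferences when the preferences are known to be transitive. For every instance we determine the optimal coefficient of $\ln(1/\delta)$, where $\delta$ is the error probability. If tied arms beat each other equally often, this coefficient is exactly half the Held–Karp bound of a traveling salesman problem on the arms. We propose COWICUT, an efficient algorithm that attains the optimal coefficient on every instance. For many arms divided into $m$ indifference classes, we find a transition in the minimax sample complexity. Ties halve it when $m$ is subpolynomial in $1/\delta$, and they save nothing to first order once $m$ exceeds a fixed power of $1/\delta$.

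## 1 INTRODUCTION

In a dueling bandits problem (Yue and Joachims, 2009; Bengs et al., 2021), a learner searches for a best arm through noisy comparisons of pairs of arms. Human judges often find two options equally good. Bengs, Haddenhorst and Hüllermeier (2024) therefore allow a third outcome, indifference, and call two arms tied if this is the most likely outcome of their duel. In their model, finding a Copeland winner among $n$ arms can require a quadratic number of duels.

They also introduce a notion of transitivity for ternary feedback. Under this assumption, their algorithm TRA-POCOWISTA decides at most $n$ pairs, one at a time, and deduces a winner. Their lower bounds do not cover learners that rely on transitivity, so the optimal sample complexity of this case is unknown.

An algorithm that decides pairs one at a time gains the same from a tie as from a strict preference: one arm can be discarded. We ask whether this is all that a tie is worth. *Can ties make it cheaper to identify a winner, and by exactly how much?*

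An example shows why they can. Suppose that all arms are tied, and that confirming a tie with error probability $\alpha$ takes about $\ln(1/\alpha)/\kappa$ duels. Confirming the edges of a spanning tree at level $\delta$ costs $(n-1)\ln(1/\delta)/\kappa$. Now confirm the edges of a Hamiltonian cycle at level $\sqrt\delta$ instead. If the arms were not all tied, the cycle would have to enter and leave the top class. Two independent tests would then have to err, which has probability at most $\delta$. The cost drops to $\frac n2\ln(1/\delta)/\kappa$, although no pair has been tested at level $\delta$.

When the pairs differ in difficulty, choosing the cheapest cycle is a traveling salesman problem. We show that its standard linear programming relaxation gives the exact answer.

**Outline and Contributions**

1. **Lower bounds (Section 2.2):** We bound the sample complexity of every learner by means of a linear program over cuts, whose value we denote by $T^*$. The bound is non-asymptotic and allows any number of Copeland winners.
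2. **An asymptotically optimal algorithm (Section 3):** COWICUT uses $(1+o(1))\,T^*\ln(1/\delta)$ duels in expectation. Its additive overhead is of order $n^2T^*$ up to logarithms, which is unavoidable in the worst case.
3. **The value of a tie (Section 4):** For balanced ties, $T^*$ is half the Held–Karp bound of an explicit graph on the arms. Up to scaling, every finite metric arises in this way.
4. **A transition for many arms (Section 5):** Ties must be found before they can be used. We determine the minimax constant, with no upper limit on $n$, on both sides of a transition at $\ln m\asymp\ln(1/\delta)$.

## 2 PROBLEM FORMULATION

Let $\mathcal A=\{1,\dots,n\}$ with $n\ge2$. A duel of distinct arms $i,j$ returns $i\succ j$, $i\cong j$ or $i\prec j$, independently of the past, according to
$$P^{(i,j)}=\big(P^{(i,j)}_\succ,\;P^{(i,j)}_\cong,\;P^{(i,j)}_\prec\big).$$
The vector $P^{(j,i)}$ is $P^{(i,j)}$ reversed. An instance $\mathbf P$ is a family of such distributions, each with a unique mode. We write $i\rhd j$ ($i$ *dominates* $j$) if the mode is $i\succ j$, and $i\sim j$ (the arms are *tied*) if it is $i\cong j$. We write $i\unrhd j$ if either holds.

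An instance is *transitive* if $\unrhd$ is a weak order. This is equivalent to the four conditions in Definition 4.1 of Bengs et al. (2024). The arms then split into indifference classes $K_1\rhd\dots\rhd K_m$. The Copeland score counts one point per dominated arm and half a point per tied arm, so the Copeland winners are the members of $K_1$. We denote the set of transitive instances by $\mathcal T_n$.

A learner chooses duels adaptively, stops after $\tau$ duels, and returns an arm $\hat\imath$. It is *$\delta$-correct* if, on every $\mathbf P\in\mathcal T_n$, it stops almost surely and $\mathbb P(\hat\imath\notin K_1)\le\delta$. We measure its cost by $\mathbb E[\tau]$ and write $L=\ln(1/\delta)$ throughout.

### 2.1 RELATED WORK

The closest result is Theorem 4.2 of Bengs et al. (2024). If every mode leads by at least $\Delta$, it bounds the cost of TRA-POCOWISTA by $O(n\Delta^{-2}\ln(n/(\delta\Delta)))$ with high probability. That algorithm resolves each selected pair with the mode test of Jain et al. (2022).

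For binary feedback and a Condorcet winner, the leading term of the expected sample complexity is a sum over suboptimal arms, each charged for beating it with its strongest opponent (Karnin, 2016; Haddenhorst et al., 2021). Saad et al. (2026) also quantify the cost of finding these opponents. Asymptotically optimal algorithms are given by Gharat et al. (2026) for Condorcet winners with sampling costs, and by Goldberger and Rudi (2026) for top-$k$ identification. Teo et al. (2026) study the related task of recovering a clustering from noisy same-cluster queries.

For comparisons with known noise, Feige et al. (1994) show that finding a maximum takes $\Theta(nL)$ queries. Zhu et al. (2023) determine the constant, using distinct values for the lower bound. We are not aware of earlier results on how the optimal constant depends on ties.

Max–min formulas for optimal constants go back to Chernoff (1959). They were developed for bandits by Garivier and Kaufmann (2016), and for several correct answers by Degenne and Koolen (2019). Our $T^*$ is a formula of this kind. We borrow the minimax mixture of alternatives from Degenne and Koolen, the separation of exploration and verification from Karnin, and noisy sorting and the knockout scheme from Feige et al. Our contributions are the evaluation of the constant, the finite-sample bounds, and the many-arm transition.

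### 2.2 LOWER BOUNDS

Let $\mathcal H$ be the set of distributions $q=(q_1,q_2,q_3)$ with $q_3\ge\max\{q_1,q_2\}$. Define
$$c(p)=\min_{q\in\mathcal H}\mathrm{KL}(p,q),\qquad c_{ij}=c\big(P^{(i,j)}\big).$$
Thus $c_{ij}$ is the evidence that one duel provides against $j\rhd i$. It is positive exactly when $i\unrhd j$. A strict preference gives evidence in one direction, whereas a tie gives evidence in both.

The function $c$ is explicit (Lemma B.1). It vanishes on $\mathcal H$ and is symmetric in $p_1,p_2$. For $p\notin\mathcal H$ with $p_1\ge p_2$,
$$c(p)=\begin{cases}p_1\ln\dfrac{2p_1}{p_1+p_3}+p_3\ln\dfrac{2p_3}{p_1+p_3},& p_2\le1/3,\\[2mm] \sum_{x=1}^3p_x\ln(3p_x),& p_2>1/3.\end{cases}\tag{1}$$

For an arm $r$ and nonnegative weights $w$ on the unordered pairs, let
$$F_r(w;\mathbf P)=\min_{\emptyset\ne S\subseteq\mathcal A\setminus\{r\}}\ \sum_{i\notin S,\ j\in S}w_{ij}\,c_{ij}.$$
The set $S$ stands for the alternative in which $S$ has been moved above all other arms. We define
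$$T_r(\mathbf P)=\min\Big\{\sum_ew_e:\ F_r(w;\mathbf P)\ge1\Big\},\qquad T^*(\mathbf P)=\min_{r\in\mathcal A}T_r(\mathbf P).\tag{2}$$
The choice $S=K_1$ shows that $T_r=\infty$ unless $r$ is a Copeland winner.

**Theorem 2.1.** *Every $\delta$-correct learner satisfies the following.*

*(i) For all $\mathbf P\in\mathcal T_n$ and $\varepsilon\in(0,1]$,*
$$\mathbb E_{\mathbf P}[\tau]\ge\frac{T^*(\mathbf P)}{1+3\varepsilon}\Big(L-\frac{2\ln n}{\varepsilon}\Big).$$

*(ii) If $\delta\le1/8$, there is an instance $\mathbf P$ with all arms tied such that $\mathbb E_{\mathbf P}[\tau]\ge n^2\,T^*(\mathbf P)/1200$.*

The proof is in Section C. Part (i) is the cost of verifying a winner, and part (ii) is the cost of locating informative pairs.

## 3 LEARNING ALGORITHM

Program (2) suggests that a learner should add up evidence across cuts instead of deciding individual pairs. We first describe the test and then the choice of duels.

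### 3.1 TESTING ALL CUTS

Suppose that each pair $e$ is dueled a prescribed number $M_e$ of times, giving empirical distributions $\widetilde{\mathbf P}$. We accept a candidate $r$ if $F_r(M;\widetilde{\mathbf P})$ is large. A wrong candidate must in particular pass the cut $S=K_1$, so no union bound over cuts is needed.

Although there are exponentially many sets $S$, the statistic is easy to compute. Give arc $(i,j)$ the capacity $w_{ij}c_{ij}$. Then $F_r(w;\mathbf P)$ is the smallest of the $n-1$ maximum flow values from $r$ to another arm. For the same reason, maximizing $F_r$ over probability vectors $w$ is a linear program of size polynomial in $n$.

### 3.2 COWICUT

The algorithm COWICUT (COpeland WInner by CUTs) doubles a guess $2^s$ for $T^*$. It starts a verification only when the estimated instance is consistent with the guess. Every step uses fresh duels.

> **Algorithm 1: COWICUT**
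>
> **Input:** arms $\mathcal A$, error probability $\delta$, accuracy $\varepsilon\in(0,1/10]$.
>
> Put $b_s=n+\sqrt{\ln(s(s+1)/\delta)}$ and $b'=\sqrt3\,\big(n+\sqrt{\ln(1/\varepsilon)}\big)$. For $s=1,2,\dots$:
>
> 1. *(Exploration.)* Duel every pair $N_s=\big\lceil3\cdot2^s\varepsilon^{-2}\big(\sqrt2+\sqrt{\ln(n^2/\varepsilon)}\big)^2\big\rceil$ times, obtaining $\widehat{\mathbf P}$.
> 2. Choose an arm $r$ and a probability vector $w$ maximizing $v=\sqrt{F_r(w;\widehat{\mathbf P})}$. If $v^2<2^{-s}$, start the next round.
> 3. *(Verification.)* Duel every pair $e$ exactly $M_e=\big\lceil w_e(b_s+b')^2/((1-\varepsilon)v)^2\big\rceil$ times, obtaining $\widetilde{\mathbf P}$.
> 4. If $F_r(M;\widetilde{\mathbf P})\ge b_s^2$, **return** $r$.

We obtain the following guarantee (proof in Section D).

**Theorem 3.1.** *COWICUT is $\delta$-correct. There is a universal constant $C$ such that, for every $\mathbf P\in\mathcal T_n$ and $T^*=T^*(\mathbf P)$,*
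$$\mathbb E_{\mathbf P}[\tau]\le(1+C\varepsilon)\,T^*L+\frac{C\,T^*}{\varepsilon^2}\Big(n^2\ln\frac n\varepsilon+\ln\ln(4T^*)\Big).$$

Together with Theorem 2.1(i), this identifies the optimal constant.

**Corollary 3.2.** *For every $\mathbf P\in\mathcal T_n$, every family of $\delta$-correct learners has $\liminf_{\delta\to0}\mathbb E_{\mathbf P}[\tau]/L\ge T^*(\mathbf P)$. COWICUT with $\varepsilon=\min\{1/10,L^{-1/3}\}$ has $\mathbb E_{\mathbf P}[\tau]/L\to T^*(\mathbf P)$.*

By contrast, TRA-POCOWISTA selects pairs without regard to their difficulty. Among three tied arms, one nearly uniform pair can make its cost arbitrarily large while $T^*$ stays bounded.

## 4 THE VALUE OF A TIE

We first fix a benchmark for learners that decide pairs separately. A set of statements $i\unrhd j$ implies that $r$ is a winner precisely when it contains a spanning arborescence directed away from $r$. Confirming one such statement at level $\delta$ costs $L/c_{ij}$ to first order. We therefore let $\mathrm{Arb}(\mathbf P)$ be the minimum length of a spanning arborescence, with any root and arc lengths $1/c_{ij}$.

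We call the ties of $\mathbf P$ *balanced* if $c_{ij}=c_{ji}$ whenever $i\sim j$. This holds in particular if tied arms beat each other equally often. For such an instance, fix a winner $r$ and define an undirected graph $G_{\mathbf P}$ on $\mathcal A$ as follows:

- every tied pair $\{i,j\}$ is an edge of length $1/c_{ij}$;
- every arm $j\notin K_1$ is joined to $r$ by an edge of length $\min_{i\rhd j}1/c_{ij}$.

Let $G$ be a connected graph with shortest-path metric $d$, and let $x(\partial S)$ denote the total weight of the pairs with exactly one member in $S$. The *Held–Karp bound* (Held and Karp, 1970) is
$$\mathrm{HK}(G)=\min\Big\{\sum_ed_ex_e:\ x\ge0,\ \ x(\partial\{i\})=2\ \ \forall i,\ \ x(\partial S)\ge2\ \ \forall\,\emptyset\ne S\subsetneq\mathcal A\Big\}.$$

**Theorem 4.1.** *(i) Every $\mathbf P\in\mathcal T_n$ satisfies $\frac12\mathrm{Arb}(\mathbf P)\le T^*(\mathbf P)\le\mathrm{Arb}(\mathbf P)$. Without ties, $T^*(\mathbf P)=\mathrm{Arb}(\mathbf P)$.*

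*(ii) If $\mathbf P\in\mathcal T_n$ has balanced ties, then, for any choice of the winner $r$,*
$$T^*(\mathbf P)=\tfrac12\,\mathrm{HK}(G_{\mathbf P}).$$

*(iii) Every metric on $n$ points whose nonzero distances are at least $1/\ln2$ is the shortest-path metric of $G_{\mathbf P}$ for some such instance.*

The proof is in Section E. As an illustration, suppose that $c_{ij}=\kappa$ whenever $i\unrhd j$. Then $G_{\mathbf P}$ consists of cliques glued at $r$, and a clique on $k\ge2$ vertices contributes $k/\kappa$ to the Held–Karp bound. With $m$ classes and at least two winners, this gives
$$T^*(\mathbf P)=\frac{n+m-1}{2\kappa},\qquad\text{whereas}\qquad\mathrm{Arb}(\mathbf P)=\frac{n-1}{\kappa}.$$
The factor $\frac12$ in (i) is therefore best possible.

The proof also turns any tour of $G_{\mathbf P}$ into a feasible solution of (2) that costs half the length of the tour. By the bound of Wolsey (1980) on the integrality gap, the best such design costs at most $\frac32T^*$. By (iii), the statement that it always costs at most $\frac43T^*$ is equivalent to the $4/3$ conjecture for the metric traveling salesman problem.

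## 5 MANY ARMS

Corollary 3.2 fixes the instance and lets $\delta$ tend to zero, so finding the tied pairs costs nothing to first order. We now ask whether the saving survives when $n$ may grow arbitrarily fast.

For $\kappa\in(0,\ln2)$, let $\mathcal T(n,m,\kappa)$ consist of the transitive instances with at most $m$ classes and with $c_{ij}\ge\kappa$ whenever $i\unrhd j$. Put
$$V(n,m,\kappa,\delta)=\inf_{\delta\text{-correct learners}}\ \sup_{\mathbf P\in\mathcal T(n,m,\kappa)}\mathbb E_{\mathbf P}[\tau].$$
The learner may be tuned to $m$ and $\kappa$, but it must remain correct on all of $\mathcal T_n$.

Our algorithm uses the following *$(z,z')$-test* of a pair. Duel it
$$M(z,z')=\Big\lceil\big(\sqrt2+\sqrt z+\sqrt3(\sqrt2+\sqrt{z'})\big)^2/\kappa\Big\rceil$$
times, and accept the claim $i\unrhd j$ if $M(z,z')\,c(\widehat P^{(i,j)})\ge(\sqrt2+\sqrt z)^2$. The same sample serves for the claim $j\unrhd i$.

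The algorithm COWITOUR is a knockout tournament with group size $g\ge L$, where we assume $L\ge2$. At level $k=1,2,\dots$, it splits the surviving arms into as few groups of size at most $g$ as possible. From each group, the arm returned by Algorithm 2 with $\delta'=\delta2^{-k-1}$ advances. A group of one arm needs no duels.

> **Algorithm 2: GROUP-WINNER**
>
> **Input:** a group of at most $g$ arms, level $\delta'$.
>
> 1. Sort the group into proposed indifference classes (Lemma F.1). Let $r$ be an arm of the proposed top class.
> 2. Remove $r$ from its class. For each nonempty proposed class $\{j_1,\dots,j_l\}$, form the closed walk $r,j_1,\dots,j_l,r$. Its first edge claims $r\unrhd j_1$, its last edge claims $r\unrhd j_l$, and each inner edge claims both directions.
> 3. Put $z=\ln(2/\sqrt{\delta'})$. For each occurrence of an edge, run a $(z,\ln L)$-test. If one of its claims is rejected, also run a $(z,4\ln g)$-test. The edge *passes* if one of these tests accepts all its claims.
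> 4. If all edges pass, **return** $r$. Otherwise **return** the output of COWICUT on the group, with parameters $\delta'$ and $1/10$.

For the lower bound we use the distributions
$$p_\gamma=\Big(\frac{1-\gamma}3,\frac{1+2\gamma}3,\frac{1-\gamma}3\Big),\qquad\gamma\in[0,1].\tag{3}$$
The value $c(p_\gamma)$ runs continuously from $0$ to $\ln2$. Choose $\gamma\in(0,1)$ with $c(p_\gamma)=\kappa$, and set $D=\gamma\ln\frac{1+2\gamma}{1-\gamma}$.

**Theorem 5.1.** *Fix $\kappa\in(0,\ln2)$. Let $\delta\to0$, and let $n$ and $m$ depend on $\delta$ in such a way that $m/n\to0$ and $(\ln m)/L\to\theta\in[0,\infty]$. Then, for a universal constant $C$,*
$$\min\Big\{1,\frac12+\frac{\kappa\theta}{2D}\Big\}-o(1)\ \le\ \frac{V(n,m,\kappa,\delta)}{nL/\kappa}\ \le\ \min\Big\{1,\frac12+C\theta\Big\}+o(1).$$
*COWITOUR achieves the upper bound. In particular,*
$$V\sim\frac{nL}{2\kappa}\quad\text{if }\theta=0,\qquad\qquad V\sim\frac{nL}{\kappa}\quad\text{if }\theta\ge D/\kappa.$$

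The proof is in Section F. Since $m=o(n)$, almost every arm has tied partners in both regimes. In the second regime, they are too expensive to find. The exponent $D/\kappa$ tends to $4$ as $\kappa\to0$.

The upper bound $(1+o(1))nL/\kappa$ holds uniformly in $n$ and $m$, without the assumption $m=o(n)$. If every mode leads by at least $\Delta$, Pinsker's inequality allows $\kappa=\Delta^2/2$. For fixed $\Delta$, COWITOUR then uses at most $(2+o(1))nL/\Delta^2$ duels in expectation, with no $n\ln n$ term.

## 6 CONCLUSION

We determined the asymptotically optimal sample complexity of Copeland winner identification on every transitive instance. A duel between tied arms gives evidence about both of them. For balanced ties, this replaces the minimum arborescence by half the Held–Karp bound. With many arms, the minimax saving depends on the number of classes relative to $1/\delta$.

Several questions remain. Theorem 5.1 does not give the exact constant for $0<\theta<D/\kappa$, and COWITOUR is tuned to $m$ and $\kappa$. The additive term in Theorem 3.1 exceeds the bound of Theorem 2.1(ii) by logarithmic factors. Finally, we have not optimized the numerical constants or evaluated the algorithms empirically.

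## References

- R. Agrawal (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory* 66.
- V. Bengs, R. Busa-Fekete, A. El Mesaoudi-Paul, E. Hüllermeier (2021). Preference-based online learning with dueling bandits: A survey. *JMLR* 22.
- V. Bengs, B. Haddenhorst, E. Hüllermeier (2024). Identifying Copeland winners in dueling bandits with indifferences. *AISTATS*. arXiv:2310.00750.
- H. Chernoff (1959). Sequential design of experiments. *Ann. Math. Statist.* 30.
- R. Degenne, W. Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- J. Edmonds (1967). Optimum branchings. *J. Res. Nat. Bur. Standards* 71B.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal (1994). Computing with noisy information. *SIAM J. Comput.* 23.
- D. R. Fulkerson (1974). Packing rooted directed cuts in a weighted directed graph. *Math. Program.* 6.
- A. Garivier, E. Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT*.
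- S. Gharat, N. Karamchandani, J. Nair (2026). Cost-aware best-LLM identification using dueling feedback. arXiv:2609.30360.
- M. Goemans, D. Bertsimas (1993). Survivable networks, linear programming relaxations and the parsimonious property. *Math. Program.* 60.
- M. Goldberger, N. Rudi (2026). Optimal top-$k$ identification from pairwise comparisons. arXiv:2607.08979.
- B. Haddenhorst, V. Bengs, E. Hüllermeier (2021). Identification of the generalized Condorcet winner in multi-dueling bandits. *NeurIPS*.
- M. Held, R. Karp (1970). The traveling-salesman problem and minimum spanning trees. *Oper. Res.* 18.
- J. Honda, A. Takemura (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- S. A. Jain et al. (2022). PAC mode estimation using PPR martingale confidence sequences. *AISTATS*.
- Z. Karnin (2016). Verification based solution for structured MAB problems. *NeurIPS*.
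- C. Monma, B. Munson, W. Pulleyblank (1990). Minimum-weight two-connected spanning networks. *Math. Program.* 46.
- E. M. Saad, V. Thuot, N. Verzelen (2026). The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189.
- R. Teo, P. N. Karthik, R. K. Vinayak, V. Tan (2026). Almost asymptotically optimal active clustering through pairwise observations. arXiv:2602.05690.
- L. Wolsey (1980). Heuristic analysis, linear programming and branch and bound. *Math. Program. Study* 13.
- Y. Yue, T. Joachims (2009). Interactively optimizing information retrieval systems as a dueling bandits problem. *ICML*.
- B. Zhu, Z. Wang, N. Ghaddar, J. Jiao, L. Wang (2023). Noisy computing of the OR and MAX functions. arXiv:2309.03986.

## A List of Symbols

| Symbol | Meaning |
|---|---|
| $\rhd,\ \sim,\ \unrhd$ | dominates, is tied with, either of the two |
| $K_1,\dots,K_m$ | indifference classes, best first |
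| $\tau,\ \hat\imath,\ L$ | number of duels, returned arm, $\ln(1/\delta)$ |
| $\mathcal H$ | distributions whose third coordinate is maximal |
| $c_{ij}$ | evidence per duel against $j\rhd i$ |
| $F_r,\ T_r,\ T^*$ | minimum cut and optimal values in (2) |
| $p_\gamma$ | the distribution in (3) |

## B Auxiliary Results

The first lemma uses the dual form of a KL projection, in the spirit of Honda and Takemura (2010). Let
$$\mathcal B=\{(1+\lambda_1,\,1+\lambda_2,\,1-\lambda_1-\lambda_2):\ \lambda_1,\lambda_2\ge0,\ \lambda_1+\lambda_2\le1\}.$$
Terms with $p_x=0$ are omitted from sums involving logarithms.

**Lemma B.1.** *For every distribution $p$ there are $q(p)\in\mathcal H$ and $\beta(p)\in\mathcal B$ with $p_x=q_x(p)\beta_x(p)$ for all $x$, and with $\beta(p)=(1,1,1)$ if $p\in\mathcal H$. Moreover:*

*(i) $c(p)=\sum_xp_x\ln\beta_x(p)=\max_{\beta\in\mathcal B}\sum_xp_x\ln\beta_x$. In particular, (1) holds and $c(p)\le\ln2$.*

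*(ii) $\sum_xp_x\ln^2\beta_x(p)\le3c(p)$.*

*(iii) $\big|\sqrt{c(p')}-\sqrt{c(p)}\big|\le\sqrt{3\,\mathrm{KL}(p',p)}$ for all distributions $p,p'$.*

*Proof.* For $p\in\mathcal H$ take $q=p$. Otherwise assume by symmetry that $p_1\ge p_2$, so that $p_1>p_3$. If $p_2\le1/3$, take
$$q=\Big(\frac{p_1+p_3}2,\,p_2,\,\frac{p_1+p_3}2\Big),\qquad\lambda=\Big(\frac{p_1-p_3}{p_1+p_3},\,0\Big).$$
If $p_2>1/3$, take $q$ uniform and $\lambda=(3p_1-1,3p_2-1)$.

(i) Any $q'\in\mathcal H$ and $\beta'\in\mathcal B$ satisfy $\sum_xq'_x\beta'_x\le1$. By Jensen's inequality, $\sum_xp_x\ln\beta'_x\le\mathrm{KL}(p,q')$. Equality holds for $q(p)$ and $\beta(p)$, so both are optimal.

(ii) The function $3(y\ln y-y+1)-y\ln^2y$ vanishes at $y=1$ and has derivative $(1-\ln y)\ln y$. It is therefore nonnegative on $[0,2]$. Substitute $y=\beta_x(p)$, multiply by $q_x(p)$, and sum over $x$.

(iii) Since $\|\sqrt{p'}-\sqrt p\|_2^2\le\mathrm{KL}(p',p)$, it suffices to bound the left side by $\sqrt3\,\|\sqrt{p'}-\sqrt p\|_2$. By (1), $c$ is continuous, so we may assume that $p$ and $p'$ are positive.

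Extend $c$ homogeneously to the positive orthant. By (i), the extension is convex and hence locally Lipschitz. Put $u(t)=\sqrt p+t(\sqrt{p'}-\sqrt p)$ and $f(t)=c(u(t)^2)$, with coordinatewise operations. Let $\beta$ be the maximizer at $t$. The function $s\mapsto\sum_xu_x(s)^2\ln\beta_x$ lies below $f$ and touches it at $t$. Wherever $f$ is differentiable, Cauchy–Schwarz and (ii) therefore give
$$|f'(t)|=\Big|2\sum_xu_x(t)u'_x\ln\beta_x\Big|\le2\|u'\|_2\sqrt{3f(t)}.$$
So $\sqrt{f+\eta}$ is $\sqrt3\|u'\|_2$-Lipschitz for every $\eta>0$. Let $\eta\to0$. ∎

Apply (iii) and Minkowski's inequality to each cut. For any two families of distributions and all $r$ and $w$, this gives
$$\Big|\sqrt{F_r(w;\widehat{\mathbf P})}-\sqrt{F_r(w;\mathbf P)}\Big|\le\Big(3\sum_ew_e\,\mathrm{KL}(\widehat P^e,P^e)\Big)^{1/2}.\tag{4}$$

**Lemma B.2.** *Suppose that $k$ pairs are dueled prescribed numbers $N_e$ of times. Then, for $z>0$,*
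$$\mathbb P\Big(\sum_eN_e\,\mathrm{KL}(\widehat P^e,P^e)\ge\big(\sqrt{2k}+\sqrt z\big)^2\Big)\le e^{-z}.$$

*Proof.* For $N$ samples from a distribution $p$ on three points, Theorem I.3 of Agrawal (2020) states that $\mathbb E\exp(\lambda N\,\mathrm{KL}(\hat p,p))\le(1-\lambda)^{-2}$ for $0\le\lambda<1$. Use independence and Markov's inequality with $\lambda=\sqrt z/(\sqrt{2k}+\sqrt z)$. The logarithm of the probability is at most
$$-\sqrt z\,\big(\sqrt{2k}+\sqrt z\big)+2k\ln\big(1+\sqrt{z/(2k)}\big)\le-z.\qquad∎$$

When all pairs are used, $\sqrt{2k}\le n$.

Now fix $\mathbf P\in\mathcal T_n$ and $\emptyset\ne S\subsetneq\mathcal A$. A duel between $i\notin S$ and $j\in S$ with outcome $x\in\{1,2,3\}$, read in the order $(i,j)$, receives the score $\ln\beta_x(P^{(i,j)})$. All other duels receive the score $0$. Let $Z^S_t$ be the total score of the first $t$ duels.

**Lemma B.3.** *Every $\delta$-correct learner satisfies $\mathbb E_{\mathbf P}\big[\mathbf 1\{\hat\imath\notin S\}\,e^{-Z^S_\tau}\big]\le\delta$.*

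*Proof.* For $i\notin S$ and $j\in S$, replace $P^{(i,j)}$ by $(1-\eta)\,q(P^{(i,j)})+\eta\,(0,0,1)$, where $0<\eta<1$. In the resulting instance $\mathbf Q$, every arm of $S$ dominates every arm outside $S$, and the order within each part is unchanged. Hence $\mathbf Q\in\mathcal T_n$, and its winners lie in $S$.

On histories that are possible under $\mathbf P$, the likelihood ratio of $\mathbf Q$ to $\mathbf P$ is at least $(1-\eta)^\tau e^{-Z^S_\tau}$. Thus
$$\mathbb E_{\mathbf P}\big[\mathbf 1\{\hat\imath\notin S\}(1-\eta)^\tau e^{-Z^S_\tau}\big]\le\mathbb P_{\mathbf Q}(\hat\imath\notin S)\le\delta.$$
Let $\eta\downarrow0$ and use monotone convergence. ∎

## C Proof of Theorem 2.1

**Part (i).** Assume $\mathbb E[\tau]<\infty$. Let $c_e(S)$ be the expected score of a duel of the pair $e$. By Lemma B.1(i), it equals $c_{ij}$ if $e=\{i,j\}$ with $i\notin S$ and $j\in S$, and it is $0$ otherwise.

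By homogeneity, $1/T_r$ is the maximum of $F_r(w;\mathbf P)$ over probability vectors $w$. The minimax theorem therefore gives, for every arm $r$, a distribution $\pi_r$ on the nonempty subsets of $\mathcal A\setminus\{r\}$ such that
$$\sum_S\pi_r(S)\,c_e(S)\le\frac1{T_r}\le\frac1{T^*}\quad\text{for all pairs }e.\tag{5}$$

Put $X^r_t=\sum_S\pi_r(S)Z^S_t$. By convexity and Lemma B.3, $\mathbb E[\mathbf 1\{\hat\imath=r\}e^{-X^r_\tau}]\le\delta$. Summing over $r$ gives $\mathbb E\exp(-X^{\hat\imath}_\tau)\le n\delta$. Since also $X^{\hat\imath}_\tau\le\tau\ln2$, this variable is integrable, and Jensen's inequality yields
$$\mathbb E[X^{\hat\imath}_\tau]\ge L-\ln n.\tag{6}$$

Let $Y^S\le\ln2$ be the score of one duel of $e$. The inequality $e^y\le1+y+y^2$ for $y\le1$ and Lemma B.1(ii) give
$$\mathbb E\,e^{\varepsilon Y^S}\le1+\varepsilon(1+3\varepsilon)c_e(S).$$
By convexity and (5), the process $\exp\big(\varepsilon X^r_t-\varepsilon(1+3\varepsilon)t/T^*\big)$ is thus a nonnegative supermartingale for every $r$. Stop at $\tau$, sum over $r$, and apply Jensen's inequality to obtain
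$$\varepsilon\,\mathbb E[X^{\hat\imath}_\tau]-\varepsilon(1+3\varepsilon)\,\mathbb E[\tau]/T^*\le\ln n.$$
Together with (6) and $1+1/\varepsilon\le2/\varepsilon$, this proves (i).

**Part (ii).** Split the arms into sets $A_1,A_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. There are $k\ge n^2/5$ cross pairs. Put $t=\lfloor nk/8\rfloor$.

Give the pairs within each set the distribution $(0,1,0)$, and give the cross pairs the uniform distribution $p_0$. This family is a limit of transitive instances with $A_1\rhd A_2$, and also a limit of transitive instances with $A_2\rhd A_1$. Probabilities of events determined by the first $t$ duels are continuous in the distributions. So under this family, the learner stops by time $t$ with an output in $A_1$ with probability at most $\delta$, and likewise for $A_2$. Hence $\mathbb P(\tau\le t)\le1/4$.

Some cross pair $e$ is used at most $t/k\le n/8$ times in expectation during the first $t$ duels. Change its distribution to $p_\gamma$ with $\gamma=1/(2\sqrt n)$. Bounding KL by the $\chi^2$ divergence gives $\mathrm{KL}(p_0,p_\gamma)\le4\gamma^2=1/n$. By the chain rule, the KL divergence between the laws of the first $t$ duels is at most $1/8$. By Pinsker's inequality, we now have $\mathbb P(\tau\le t)\le1/2$.

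Finally, change the other cross pairs to $p_\eta$, with $\eta>0$ so small that $\mathbb P(\tau\le t)\le2/3$. In the resulting instance $\mathbf P$ all arms are tied, and
$$\mathbb E_{\mathbf P}[\tau]\ge(t+1)/3\ge n^3/120.$$
Every $q\in\mathcal H$ has $\|p_\gamma-q\|_1\ge\gamma$, so $c(p_\gamma)\ge\gamma^2/2=1/(8n)$. Take a spanning tree whose only cross pair is $e$, and put weight $1/c_{ij}$ on its edges. This is feasible in (2), so $T^*(\mathbf P)\le n/\ln2+8n\le10n$. ∎

## D Proof of Theorem 3.1

**Correctness.** Condition on the history before the verification in round $s$, and suppose that $r\notin K_1$. For $i\notin K_1$ and $j\in K_1$ we have $P^{(i,j)}\in\mathcal H$. The cut $S=K_1$ therefore gives
$$F_r(M;\widetilde{\mathbf P})\le\sum_eM_e\,\mathrm{KL}(\widetilde P^e,P^e).$$
By Lemma B.2, $r$ is returned with probability at most $\delta/(s(s+1))$. These probabilities sum to $\delta$. Almost sure termination follows from the bound on $\mathbb E[\tau]$ below.

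**One round.** Call the exploration in round $s$ *accurate* if $3\,\mathrm{KL}(\widehat P^e,P^e)\le\varepsilon^22^{-s}$ for all $e$. By Lemma B.2 and a union bound, this has conditional probability at least $1-\varepsilon$. In that case (4) gives
$$v\ge(T^*)^{-1/2}-\varepsilon2^{-s/2},\qquad\sqrt{F_r(w;\mathbf P)}\ge v-\varepsilon2^{-s/2}.\tag{7}$$

Suppose that an accurate exploration is followed by a verification, so that $2^{-s/2}\le v$. Then (7) implies
$$v^{-2}\le(1+\varepsilon)^2T^*\qquad\text{and}\qquad\sqrt{F_r(M;\mathbf P)}\ge b_s+b'.$$
By (4) and Lemma B.2, the algorithm then returns with conditional probability at least $1-\varepsilon$. Apart from at most $n^2$ duels due to rounding, this verification costs at most $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^2(b_s+b')^2T^*$. Any verification in round $s$ costs at most $2^{s+1}(b_s+b')^2$, again apart from rounding.

**Number of rounds.** Since $c\le\ln2$, we have $T^*>1$. Let $s_0$ be the smallest integer with $2^{s_0}\ge2T^*$, so that $2^{s_0}<4T^*$. For $s\ge s_0$, (7) shows that an accurate exploration always leads to a verification. Round $s_0+j$ is therefore reached with probability at most $(2\varepsilon)^j$.

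**Total cost.** Put $B=(b_{s_0}+b')^2$. Since $b_{s_0+j}\le b_{s_0}+\sqrt{2j}$, we have $(b_{s_0+j}+b')^2\le(1+j)^2B$. The expected cost has four parts, and the series converge uniformly because $4\varepsilon\le2/5$.

- Exploration and rounding contribute $O\big(n^2T^*\varepsilon^{-2}\ln(n/\varepsilon)\big)$.
- Verifications after accurate explorations occur at most $1/(1-\varepsilon)$ times in expectation. Those in rounds $s\le s_0$ contribute $(1+O(\varepsilon))BT^*$.
- Verifications after inaccurate explorations in rounds $s\le s_0$ contribute at most $\varepsilon B\sum_{s\le s_0}2^{s+1}\le16\varepsilon BT^*$.
- Later verifications contribute at most $\sum_{j\ge1}(2\varepsilon)^j2^{s_0+j+1}(1+j)^2B=O(\varepsilon BT^*)$.

Finally, $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$ gives
$$B\le(1+\varepsilon)L+O\big(\varepsilon^{-1}\big(n^2+\ln(1/\varepsilon)+\ln\ln(4T^*)\big)\big).$$
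Substituting this bound proves the theorem. ∎

## E Proof of Theorem 4.1

We use two classical results.

**Arborescences** (Edmonds, 1967; Fulkerson, 1974). In a digraph with nonnegative arc lengths $d_a$, the minimum length of a spanning arborescence rooted at $r$ equals the minimum of $\sum_ad_ax_a$ over all $x\ge0$ that put weight at least $1$ on the arcs entering each nonempty set $S\not\ni r$.

**The parsimonious property** (Monma et al., 1990; Goemans and Bertsimas, 1993). For a metric, the Held–Karp bound is unchanged when the degree equalities are dropped.

Routing each pair along a shortest path preserves the cut constraints and the cost. Hence, for a connected graph $G$ with edge lengths $\ell_e$, the second result gives
$$\tfrac12\mathrm{HK}(G)=\min\Big\{\sum_{e\in E(G)}\ell_ex_e:\ x\in\mathbb R_{\ge0}^{E(G)},\ \ x(\partial S)\ge1\ \ \forall\,\emptyset\ne S\subseteq\mathcal A\setminus\{r\}\Big\}.\tag{8}$$

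**Part (i).** Putting $w_{ij}=1/c_{ij}$ on the arcs of an arborescence is feasible in (2), so $T^*\le\mathrm{Arb}$.

Conversely, let $w$ be feasible for $T_r$. Put $x_{ij}=w_{ij}c_{ij}$ on all arcs with $i\unrhd j$. This is feasible for the arborescence program with lengths $1/c_{ij}$. Its cost is
$$\sum_{e\text{ strict}}w_e+2\sum_{e\text{ tied}}w_e.$$
Thus $\mathrm{Arb}\le2T^*$, and $\mathrm{Arb}\le T^*$ if there are no ties.

**Part (ii).** We show that $T_r$ equals the value of (8) for $G_{\mathbf P}$.

Let $w$ be feasible for $T_r$. Put $x_{ij}=w_{ij}c_{ij}$ on tied pairs, which is well defined because the ties are balanced. For $j\notin K_1$, put $x_{rj}=\sum_{i\rhd j}w_{ij}c_{ij}$. The cost of $x$ is at most $\sum_ew_e$. For every nonempty $S\not\ni r$,
$$x(\partial S)\ge\sum_{i\notin S,\,j\in S}w_{ij}c_{ij}\ge1.$$
So the value of (8) is at most $T_r$.

Now let $x$ be feasible for (8). Put $w_{ij}=x_{ij}/c_{ij}$ on tied pairs. For $j\notin K_1$, choose an arm $a(j)\rhd j$ maximizing $c_{a(j)j}$, and put $w_{a(j)j}=x_{rj}/c_{a(j)j}$. All other weights are zero. Then $\sum_ew_e$ equals the cost of $x$.

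Given a nonempty $S\not\ni r$, let $K$ be the highest class that meets $S$, and put $S'=S\cap K$. The arms of $K\setminus S'$ lie outside $S$. If $K\ne K_1$, so do the arms $a(j)$ for $j\in S'$, because they belong to higher classes. Each edge of $G_{\mathbf P}$ leaving $S'$ thus corresponds to a distinct arc entering $S$, and
$$\sum_{i\notin S,\,j\in S}w_{ij}c_{ij}\ge x(\partial S')\ge1.$$
So $T_r$ is at most the value of (8).

It remains to see that this value is the same for every winner $r$. For $S\not\ni r$, we have $x(\partial S)=\sum_ax(\partial(S\cap K_a))$. Hence (8) splits into the cut programs of the cliques $K_1$ and $K_a\cup\{r\}$ for $a\ge2$. None of their values depends on the choice of $r\in K_1$.

**Part (iii).** Given the metric $d$, choose $\gamma_{ij}\in(0,1]$ with $c(p_{\gamma_{ij}})=1/d_{ij}$, and let $P^{(i,j)}=p_{\gamma_{ij}}$. All arms are tied, the ties are balanced, and $G_{\mathbf P}$ is the complete graph with lengths $d_{ij}$. ∎

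## F Proof of Theorem 5.1

### F.1 Upper bound

Lemmas B.1(iii) and B.2 give two properties of a $(z,z')$-test:

- On any instance, a false claim is accepted with probability at most $e^{-z}$.
- On $\mathcal T(n,m,\kappa)$, all true claims about the pair are accepted with probability at least $1-e^{-z'}$.

**Lemma F.1.** *A group of $h\le g$ arms can be sorted into proposed classes with $O(h\ln g/\kappa)$ duels. On $\mathcal T(n,m,\kappa)$, the proposal is correct with probability at least $1-2g^{-3}$.*

*Proof.* Break ties by index. For $i<j$, arm $i$ then precedes arm $j$ exactly when $i\unrhd j$. A $(\ln12,\ln12)$-test answers this comparison with error probability at most $1/12$, using $O(1/\kappa)$ duels.

Insert the arms one by one with the noisy binary search of Feige et al. (1994), which we recall. Take a balanced search tree for the current list, and extend each leaf to an infinite path. In each step, compare the new arm with the endpoints of the current node's interval. Move to the parent if the arm appears to lie outside it. Otherwise move to a child, chosen by a third comparison if there are two.

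If the current list is correctly sorted, each step moves toward the far end of the correct path with conditional probability at least $3/4$. By the Azuma–Hoeffding inequality, after $O(\ln g)$ steps the walk is on that path except with probability $g^{-4}$. If it is on no such path, insert the arm arbitrarily.

Finally, decide whether consecutive arms are tied with $(4\ln g,4\ln g)$-tests. A union bound over at most $2h$ events completes the proof. ∎

**Correctness.** Consider any transitive instance. Condition on the proposal in Algorithm 2, and suppose that $r$ is outside the top class $S$ of the group. Some closed walk meets $S$. The edge on which it first enters $S$ and the edge on which it last leaves $S$ are distinct occurrences. Each carries a false claim $i\unrhd j$ with $i\notin S$ and $j\in S$.

Each of these edges passes with probability at most $2e^{-z}=\sqrt{\delta'}$, independently of the other. Including the fallback to COWICUT, Algorithm 2 therefore errs with probability at most $2\delta'$.

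At each level, consider one group that contains a surviving Copeland winner. If the call for this group is correct, a Copeland winner advances. The total error probability is thus at most $\sum_{k\ge1}\delta2^{-k}=\delta$.

**Cost of one group.** Let $\mathbf P\in\mathcal T(n,m,\kappa)$, and consider a group of size $h$ at level $k$. Put $L_k=L+(k+1)\ln2$. The two tests in step 3 have lengths
$$M_1\le M_2=O\big((L_k+\ln g)/\kappa\big).$$
At level $1$, we have $M_1=(1+o(1))L/(2\kappa)$.

A correct proposal has at most $h+\min\{m,h\}$ edges. Each costs at most $M_1+M_2/L$ in expectation. An incorrect proposal has probability at most $2g^{-3}$ and leads to at most $4hM_2$ duels in step 3.

The fallback is used with probability at most $2g^{-3}+2hg^{-4}\le4g^{-3}$. The group has $T^*\le h/\kappa$, so by Theorem 3.1 the fallback costs $O_\kappa\big(h(L_k+g^2\ln g)\big)$ in expectation when it is used.

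Recall that $g\ge L$. Adding the cost of sorting, a group at level $1$ costs at most
$$(1+o(1))\big(h+\min\{m,h\}\big)\frac L{2\kappa}+\frac{Ch\ln g}\kappa\tag{9}$$
in expectation, where $C$ is universal. A group at any level $k$ costs $O_\kappa\big(h(L+k+\ln g)\big)$.

**Total cost.** Level $k\ge2$ is played only if $\lceil n/g^{k-1}\rceil\ge2$, and it then has at most $2n/g^{k-1}$ arms. These levels together cost $O_\kappa\big(n(L+\ln g)/g\big)=o(nL)$.

For $g=\lceil L\rceil$, summing (9) over the groups gives $(1+o(1))nL/\kappa$, uniformly in $n$ and $m$.

If $\theta<\infty$, we may instead take $g=m\lceil L\rceil$. The terms $\min\{m,h\}$ then sum to at most $m\lceil n/g\rceil\le n/L+m=o(n)$, and $\ln g=(\theta+o(1))L$. The total cost is at most $(\frac12+C\theta+o(1))nL/\kappa$. The better of the two choices proves the upper bound.

### F.2 Lower bound

Consider a $\delta$-correct learner whose worst-case expected cost on $\mathcal T(n,m,\kappa)$ is at most $nL/\kappa$. For other learners there is nothing to prove.

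Draw values $U_1,\dots,U_n$ independently and uniformly from $\{1,\dots,m\}$, and order the arms by value, larger values being better. Each duel reports the true relation with probability $(1+2\gamma)/3$ and each other outcome with probability $(1-\gamma)/3$. Since $c$ is symmetric in its first two arguments, $c_{ij}=\kappa$ whenever $i\unrhd j$. The random instance therefore lies in $\mathcal T(n,m,\kappa)$. Probabilities below include the draw of $U$.

Let $N_j^>$ and $N_j^=$ count the duels of arm $j$ with arms of larger and equal value, respectively. Then
$$\tau=\sum_j\big(N_j^>+\tfrac12N_j^=\big).\tag{10}$$
Fix $\varepsilon\in(0,1)$. All $o(1)$ terms below are uniform in $j$ and in the learner.

**Claim 1.** $\mathbb P\big(\hat\imath\ne j,\ N_j^>+N_j^=\le(1-\varepsilon)L/\kappa\big)=o(1)$.

*Proof of Claim 1.* Condition on $U$, and put $Z=Z_\tau^{\{j\}}$. Duels of $j$ with lower arms have score $0$. All other duels of $j$ have the same score distribution, with mean $\kappa$ and variance at most $3\kappa$. So $Z$ is the sum of the first $N_j^>+N_j^=$ terms of an i.i.d. sequence.

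By Kolmogorov's maximal inequality, the probability that some partial sum of at most $(1-\varepsilon)L/\kappa$ terms exceeds $(1-\varepsilon/2)L$ is at most $12/(\varepsilon^2L)$. By Lemma B.3,
$$\mathbb P\big(\hat\imath\ne j,\ Z\le(1-\varepsilon/2)L\big)\le\delta^{\varepsilon/2}.$$
The two bounds prove the claim. ∎

Since $n\to\infty$, Claim 1 and (10) give $\mathbb E[\tau]\ge(1-\varepsilon-o(1))nL/(2\kappa)$. This settles the case $\theta=0$.

Suppose now that $\theta>0$. Fix $0<\theta_1<\theta_2<\theta$, and put $R=\lceil L^2\rceil$. Let $\mathcal E_j$ be the event that $j$ meets an arm of equal value within its first $R$ duels, and has had at most $\theta_1L/D$ duels with higher arms before the first such meeting.

**Claim 2.** $\mathbb P(\mathcal E_j)=o(1)$.

*Proof of Claim 2.* Condition on $(U_i)_{i\ne j}$. Let $\mathbf P_u$ be the instance with $U_j=u$. Let $\mathbf Q$ be the instance with the same noise in which $j$ dominates all other arms. It does not depend on $u$.

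Stop the interaction when the learner first selects a duel of $j$ with an arm of value $u$, before the outcome is revealed. Let $W$ be the log-likelihood ratio of $\mathbf P_u$ to $\mathbf Q$ at this moment. Only duels of $j$ with arms of value larger than $u$ contribute to $W$. Under $\mathbf P_u$, their contributions are i.i.d. and bounded, with mean $D$. On $\mathcal E_j$ there are at most $\theta_1L/D$ of them. Kolmogorov's inequality gives
$$\mathbb P_{\mathbf P_u}(\mathcal E_j,\ W>\theta_2L)=O(1/L).$$
A change of measure gives
$$\mathbb P_{\mathbf P_u}(\mathcal E_j,\ W\le\theta_2L)\le e^{\theta_2L}\,\mathbb P_{\mathbf Q}\big(j\text{ meets an arm of value }u\text{ within its first }R\text{ duels}\big).$$
The probabilities under $\mathbf Q$ sum over $u$ to at most $R$. Averaging over $u$ yields
$$\mathbb P(\mathcal E_j)\le O(1/L)+e^{\theta_2L}R/m.$$
This tends to zero because $\theta_2<\theta$. ∎

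At most $2\tau/R$ arms take part in more than $R$ duels, and this number has expectation $o(n)$. By Claims 1 and 2, all but $o(n)$ arms, in expectation, therefore satisfy both of the following:

- $N_j^>+N_j^=>(1-\varepsilon)L/\kappa$;
- either $N_j^==0$ or $N_j^>>\theta_1L/D$.

For such an arm,
$$N_j^>+\tfrac12N_j^=\ \ge\ \min\Big\{\frac{(1-\varepsilon)L}\kappa,\ \frac{(1-\varepsilon)L}{2\kappa}+\frac{\theta_1L}{2D}\Big\}.$$
Sum over $j$ using (10), and note that the worst-case expected cost is at least the average over $U$. Letting $\varepsilon\downarrow0$ and $\theta_1\uparrow\theta$ proves the lower bound. ∎
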